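\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Capa}{Cap}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Wilks Theorem for the Sieve Quasi-likelihood Ratio of Neural Networks
with Applications to Optimal Significance Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

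\begin{abstract}
A natural way to test whether some inputs of a neural network matter is to compare
the residual sums of squares of networks fitted with and without them. Shen, Jiang,
Sakhanenko and Lu stated that this sieve quasi-likelihood ratio has a $\chi^2_1$
limit for sigmoid networks with bounded weights. We show that it diverges, and we
find its null distribution. With $d$ inputs it is asymptotically chi-squared with
$(\kappa+o(1))(\frac12\log n)^d$ degrees of freedom, where $\kappa$ is a normalized
Monge--Amp\`ere capacity. We estimate the degrees of freedom accurately enough to
obtain a test of asymptotically exact level. The test needs no data splitting, no
upper bound on the width, and only an error moment of some order above two. When
the bound on the output weights grows slowly, the test is asymptotically minimax
over balls of networks under Gaussian errors, with the exact constant.
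\end{abstract}

\section{Introduction}
Neural networks are now routinely fitted in studies whose aim is to decide whether
given covariates affect a response. The classical tool for such a decision is the
likelihood ratio, but its usual theory fails for networks because their parameters
are not identified. \citet{fukumizu} showed that the likelihood ratio can diverge
when the weights are unbounded. For a fixed number of hidden units and a compact
parameter set, \citet{rynkiewicz} obtained a limit that is a functional of a
Gaussian process.

When the number of units grows, the problem becomes one of sieve inference.
Chi-squared limits for sieve likelihood ratios are known for finitely many
nondegenerate restrictions \citep{shenshi,chenpouzo}, and \citet{ballarin} recently
studied inference for network sieves with random weights. The hypothesis that a
covariate is irrelevant imposes infinitely many restrictions. For this hypothesis,
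\citet{horel} proposed a statistic based on the gradient of the fitted network,
while \citet{dai}, \citet{cai} and \citet{lundborg} obtained normal limits by
splitting the sample. Likelihood ratios with diverging degrees of freedom were
studied by \citet{fan} for linear smoothers. \citet{han} proved normal
approximations for likelihood ratios under convex constraints, when the errors are
Gaussian and the null is a point, or a subspace of a cone.

The closest work is \citet{sqlr}. Their Theorem~2 gives a $\chi^2_1$ limit for the
sieve quasi-likelihood ratio (SQLR) statistic $LR_n$ of a hypothesis $\phi(f_0)=0$.
Their Theorem~9 asserts this limit for sigmoid networks and
$\phi(f)=\sum_{i\le k}\int(\partial_if)^2\,dP$. The argument perturbs the estimator
along $v^*/\norm{v^*}^2$, where $v^*$ is the Riesz representer of $\phi'_{f_0}$.
For this functional, however, $v^*=0$ whenever the null hypothesis holds. We show
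that the conclusion fails as well: the type~I error of the $\chi^2_1$ test tends to
one.

In this paper we determine the null distribution of the same statistic for the same
networks. If $V_n$ bounds the $\ell_1$-norm of the output weights, then
\[
\frac{LR_n/\hat\sigma_n^2-\hat\nu_n}{\sqrt{2\hat\nu_n}}\xrightarrow{d}N(0,1),
\qquad
\frac{\hat\nu_n}{\log^d(\sqrt n\,V_n)}\xrightarrow{p}
\kappa=\frac{\Capa([-1,1]^d,\Omega)}{(2\pi)^d\,d!}.
\]
Here $\hat\nu_n$ is computed from the data, and $\Omega\subset\C^d$ is the domain on
which all admissible hidden units are holomorphic. The bound $V_n$ may be fixed or
may grow. We also prove that, for slowly growing $V_n$, the resulting test attains
the exact asymptotic minimax power. To our knowledge, neither the limit law nor the
optimality was previously known for the likelihood ratio of networks of growing
width.

Section~2 states general theorems for sieves that are nearly convex. Section~3 finds
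the Kolmogorov widths of the network class and deduces the null distribution.
Section~4 treats power, and Section~5 discusses limitations. The general theorems
are proved in the supplementary materials.

\section{Sieve Quasi-Likelihood Ratio Test}
We observe
\[
Y_i=f_0(X_i)+\epsilon_i,\qquad i=1,\dots,n.
\]
The errors are i.i.d.\ and independent of the design, with mean zero, variance
$\sigma^2>0$, and $\E|\epsilon_1|^p<\infty$ for some $p\in(2,3]$. Their law is
fixed, but $f_0$ may depend on $n$. In this section the design is deterministic. A
function is identified with its vector of values in $\R^n$, and $|\cdot|$ and
$\dist$ are the Euclidean norm and distance. For a null sieve $\cF_n^0$ contained in
a sieve $\cF_n$, put
\[
LR_n(y)=\dist^2(y,\cF_n^0)-\dist^2(y,\cF_n),\qquad LR_n=LR_n(Y),\qquad
\hat\sigma_n^2=n^{-1}\dist^2(Y,\cF_n).
\]
We use three conditions, in which the dependence of sets on $n$ is suppressed.
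\begin{itemize}
\item[(C1)] (\textbf{Sieve Space}) There are subspaces $S_0\subset S\subset\R^n$ and
compact convex sets $K^0\subset K$, symmetric about the origin, with $K^0\subset S_0$
and $K\subset S$. The Hausdorff distances from $K^0$ to $\cF_n^0$ and from $K$ to
$\cF_n$ are $O(1/n)$.
\item[(C2)] (\textbf{Effective Dimension}) For some $q_n\to\infty$, we have
$\dim S=O(q_n)$ and $\dim S_0=o(q_n)$. There are subspaces $A,A^+\subset S$, both of
dimension $(1+o(1))q_n$, and numbers $R_n$ with $R_n/q_n\to\infty$, such that
\[
\{v\in A:|v|\le R_n\}\subset K,\qquad \sup_{v\in K}\dist(v,A^+)=O(1).
\]
\item[(C3)] (\textbf{Design and Approximation Error}) The orthogonal projection $\Pi$
onto $S$ satisfies $\sum_i\Pi_{ii}^{p/2}\to0$. For a fixed $\delta\in(0,1)$, there is
$\mu\in(1-\delta)K$ with $|f_0-\mu|\to0$.
\end{itemize}

\begin{remark}
Condition (C2) says that the sieve is much wider than the noise in about $q_n$
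directions and thin in all but $o(q_n)$ of the others. The intermediate directions
may shift the mean of $LR_n$ by more than its standard deviation. For this reason we
do not use $q_n$ itself to center the statistic.
\end{remark}

Let $\Pi_0$ be the orthogonal projection onto $S_0$. Let $\xi,\xi^*$ be independent
$N(0,I_n)$ vectors, independent of the data, and let $\E^*$ integrate over $\xi^*$
only. The degrees of freedom and their estimator are
\begin{equation}\label{eq:nu}
\nu_n=\sigma^{-2}\,\E\, LR_n(f_0+\sigma\xi),\qquad
\hat\nu_n=\hat\sigma_n^{-2}\,\E^*LR_n\big(\Pi_0Y+\hat\sigma_n(I-\Pi_0)\xi^*\big).
\end{equation}
The estimator keeps $\Pi_0Y$, which is nearly sufficient under a Gaussian null, and
resamples the rest. This is the idea of co-sufficient sampling; see \citet{barber}.
With $\Phi$ the standard normal distribution function and
$z_\alpha=\Phi^{-1}(1-\alpha)$, the test rejects when
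\begin{equation}\label{eq:test}
LR_n/\hat\sigma_n^2>\hat\nu_n+z_\alpha\sqrt{2\hat\nu_n}.
\end{equation}

\begin{theorem}\label{thm:null}
Assume (C1)--(C3) with $\mu\in K^0$. Then $\hat\sigma_n^2\xrightarrow{p}\sigma^2$,
$\nu_n/q_n\to1$, $\hat\nu_n-\nu_n=o_p(\sqrt{q_n})$, and
\[
\sup_{x\in\R}\big|\mathbb P(LR_n/\hat\sigma_n^2\le x)-\mathbb P(\chi^2_{\nu_n}\le x)\big|\to0 .
\]
Consequently $(LR_n/\hat\sigma_n^2-\hat\nu_n)/\sqrt{2\hat\nu_n}\xrightarrow{d}N(0,1)$.
\end{theorem}

\begin{theorem}\label{thm:power}
Assume (C1)--(C3) and $\dist(\mu,K^0)=O(\dist(\mu,S_0))$. Put
$\lambda_n=\dist^2(\mu,S_0)/(\sigma^2\sqrt{2q_n})$.
\begin{enumerate}[(i)]
\item If $\liminf\lambda_n/\sqrt{q_n}>0$, the power of the test \eqref{eq:test} tends
to one.
\item If $\mu\in\varrho_nK$ with $0<\varrho_n=o(q_n^{-1/2})$, its power is at least
$\Phi(\lambda_n-z_\alpha)-o(1)$.
\end{enumerate}
\end{theorem}

\section{An Application to Neural Networks}
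Now let $X_1,\dots,X_n$ be i.i.d.\ with law $P$ on $\cX=[-1,1]^d$. We write
$\norm{\cdot}$ for the $L_2(P)$-norm, and $\norm{\cdot}_\infty$ and $\dist_\infty$ for
the supremum norm and distance on $\cX$. Fix $1\le k\le d$ and split $x=(x',x'')$,
where $x'$ holds the first $k$ coordinates. The hypothesis is
\[
H_0:\ f_0(x',x'')\text{ does not depend on }x'.
\]
Let $\varsigma(w)=(1+e^{-w})^{-1}$, $\tilde x=(1,x)$, and
$\Theta=\{\theta\in\R^{d+1}:\sum_{i=0}^d|\theta_i|\le M\}$ for a fixed $M>0$. As in
\citet{sqlr}, the sieve is
\[
\cF_n=\Big\{\alpha_0+\sum_{j=1}^{r_n}\alpha_j\varsigma(\theta^{(j)}\cdot\tilde x):\
\theta^{(j)}\in\Theta,\ \sum_{j=0}^{r_n}|\alpha_j|\le V_n\Big\},
\]
and $\cF_n^0$ consists of its members that satisfy $H_0$. Setting $x'=0$ shows that
these are the networks that can be written with zero weights on $x'$. Let $\cB$ be
the closed convex hull in $C(\cX)$ of the functions $\pm1$ and
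$\pm\varsigma(\theta\cdot\tilde x)$, $\theta\in\Theta$. Put
\[
t_n=\log(\sqrt n\,V_n),\qquad c_M=\operatorname{arsinh}\frac{\pi}{2M},\qquad
m_n=\lceil3t_n/c_M\rceil .
\]
Let $\cP_m$ be the real polynomials in $x$ of degree at most $m$, and $\cP_m^0$ those
in $x''$ only. In \eqref{eq:nu}, $\Pi_0$ is least squares projection onto
$\cP^0_{m_n}$. Our remaining condition is the following.
\begin{itemize}
\item[(C4)] $P$ has a density $\varphi(x)\ge c_0\dist(x,\partial\cX)^b$ for some
$c_0>0$ and $b\ge0$. Also $\inf_nV_n>0$, $r_n>\binom{m_n+d}{d}$ for large $n$, and
$t_n^{\beta}=o(n)$, where $\beta=2d+2b+2d/(p-2)$.
\end{itemize}
If $V_n$ is fixed or grows polynomially, the last requirement is automatic, and any
width with $r_n/(\log n)^d\to\infty$ is allowed.

With the bilinear dot product, define
\[
\Omega=\{z\in\C^d:\theta\cdot(1,z)\ne i\pi\text{ for all }\theta\in\Theta\},\qquad
\kappa=\frac{\Capa(\cX,\Omega)}{(2\pi)^d\,d!}.
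\]
For $d=1$, $\Omega=\{x+iy:|y|<\pi(1+|x|)/M\}$. The Bedford--Taylor capacity
$\Capa(\cX,U)$ is the supremum of $\int_{\cX}(dd^cv)^d$ over plurisubharmonic (psh)
functions $v:U\to(-1,0)$, where $dd^c=2i\partial\bar\partial$. The Kolmogorov widths
of a class $\mathcal C$ are
$d_j(\mathcal C)=\inf_E\sup_{f\in\mathcal C}\dist_\infty(f,E)$, where $E$ ranges over
complex subspaces of $C(\cX;\C)$ of dimension less than $j$.

We need four results from complex analysis.
\begin{enumerate}
\item[(F1)] \citep[Theorem 1.1, extending work of Zakharyuta and Nivoche]{bandtlow}
Let $U\subset\C^d$ be a strictly hyperconvex domain. That is, $U=\{\rho<0\}$ for a
continuous psh exhaustion $\rho:U'\to(-\infty,1)$ of a bounded domain $U'$. If $U$
contains the non-pluripolar compact set $\cX$, then the unit ball $\mathcal U$ of
$H^\infty(U)$ satisfies
$-j^{-1/d}\log d_j(\mathcal U)\to2\pi(d!/\Capa(\cX,U))^{1/d}$.
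\item[(F2)] (Martineau--Aizenberg; see \citealp[Chapter 3]{aps}) Let $\Theta$ be
compact and convex with $0\in\Theta$. Every function holomorphic on
$\{\zeta:\theta\cdot\zeta\neq1\text{ for all }\theta\in\Theta\}$ has the form
$\zeta\mapsto\mathcal L[(1-\theta\cdot\zeta)^{-1}]$. Here $\mathcal L$ is a linear
functional on germs of holomorphic functions of $\theta$ at $\Theta$, and
$|\mathcal Lg|\le C_U\sup_U|g|$ for every complex neighborhood $U$ of $\Theta$.
\item[(F3)] (Cartan; see \citealp[Section 7.4]{hormander}) A holomorphic function on
a closed complex submanifold of a pseudoconvex domain extends holomorphically to the
domain.
\item[(F4)] \citep[Theorem 4.4.2]{hormander} If $U$ is pseudoconvex, $\phi$ is psh,
and $g$ is a $\bar\partial$-closed $(0,1)$-form with $\int_U|g|^2e^{-\phi}<\infty$,
then $\bar\partial v=g$ has a solution with
$\int_U|v|^2e^{-\phi}(1+|z|^2)^{-2}\le\int_U|g|^2e^{-\phi}$.
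\end{enumerate}
The next proposition shows that, on the exponential scale, networks with real weights
are as rich as all holomorphic functions on $\Omega$.

\begin{prop}[Widths of the Network Class]\label{prop:width}
\leavevmode
\begin{enumerate}[(i)]
\item We have $0<\kappa<\infty$ and $-\log d_j(\cB)\sim(j/\kappa)^{1/d}$ as
$j\to\infty$.
\item There are $c_1,C>0$ with the following property. For $t\ge1$, every real
polynomial $f$ of degree at most $c_1t$ with $\norm f_\infty\le1$ satisfies
$\dist_\infty(f,Ce^{3t/4}\cB)\le Ce^{-t/2}$.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{Step 1: the domain.} The map $\psi(w)=w/(\pi+\sqrt{\pi^2+w^2})$ sends
$\Sigma=\C\setminus\{iy:y\in\R,\,|y|\ge\pi\}$ conformally onto the unit disc. Since
$\Theta$ is convex and symmetric,
\[
\mathcal D:=\{\zeta\in\C^{d+1}:\theta\cdot\zeta\ne i\pi\ \ \forall\theta\in\Theta\}
=\{\zeta:\theta\cdot\zeta\in\Sigma\ \ \forall\theta\in\Theta\}.
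\]
The function $\omega(\zeta)=\max_{\theta\in\Theta}|\psi(\theta\cdot\zeta)|-1$ is
continuous, psh and negative on $\mathcal D$, and $\{\omega\le-\eta\}$ is compact for
each $\eta>0$. Thus $\mathcal D$ and its slice $\Omega$ are pseudoconvex.

Put $u(z)=\omega(1,z)$ and $\Omega_\eta=\{u<-\eta\}$. Fix $c>0$ such that $u\le-2c$
near $\cX$, and let $0<\eta<c/4$. Shrinking $\theta_1,\dots,\theta_d$ preserves
$\Theta$, so $u(sz)\le u(z)$ for $0\le s\le1$. Hence $\Omega_\eta$ is a bounded
star-shaped domain containing $\cX$. It is strictly hyperconvex, with
$U'=\Omega_{\eta/2}$ and $\rho=2(u+\eta)/\eta$. By (F1), the unit ball
$\mathcal U_\eta$ of $H^\infty(\Omega_\eta)$ satisfies
\begin{equation}\label{eq:BN}
-\log d_j(\mathcal U_\eta)\sim(j/\kappa_\eta)^{1/d},\qquad
\kappa_\eta=\frac{\Capa(\cX,\Omega_\eta)}{(2\pi)^dd!}\in(0,\infty).
\end{equation}

Clearly $\kappa\le\kappa_\eta$. Conversely, given a psh $v:\Omega_\eta\to(-1,0)$, the
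function $\max(v-2\eta/c,\,u/c)$ equals $u/c$ where $u>-2\eta$. It therefore extends
by $u/c$ to a psh function on $\Omega$ with values in $(-1-2\eta/c,0)$. Near $\cX$ it
equals $v-2\eta/c$. This gives $\kappa_\eta\le(1+2\eta/c)^d\kappa$. So
$0<\kappa<\infty$, and $\kappa_\eta\to\kappa$ as $\eta\to0$.

The poles of $\varsigma$ lie outside $\Sigma$, so the hidden units are uniformly
bounded on $\Omega_\eta$. Thus $d_j(\cB)\le C_\eta d_j(\mathcal U_\eta)$, and
$\liminf_j\{-j^{-1/d}\log d_j(\cB)\}\ge\kappa^{-1/d}$.

\emph{Step 2: approximation by networks.} Let $\cB_\C$ be the closed complex
absolutely convex hull of $\cB$. It has the same widths as $\cB$, and the real parts
of its members lie in $\cB$. We claim that for every $f$ holomorphic on $\Omega$ and
every $\varepsilon>0$ there is $C$ such that
\begin{equation}\label{eq:approx}
\dist_\infty(f,Ce^{\varepsilon t}\cB_\C)\le Ce^{-t}\qquad\text{for all }t\ge1.
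\end{equation}
Set $F(1,z)=f(z)$ and $F(-1,-z)=-f(z)$ for $z\in\Omega$, and extend $F$ to
$\mathcal D$ by (F3). Apply (F2) to $\zeta\mapsto F(i\pi\zeta)$ and take the odd part
in $\zeta$. The odd part of $(1-w/(i\pi))^{-1}$ is a constant multiple of
$\gamma(w)=2w/(w^2+\pi^2)$. So there is a functional $\mathcal L$ as in (F2) with
\[
f(x)=\mathcal L[\gamma(\theta\cdot\tilde x)],\qquad x\in\cX.
\]
The Chebyshev partial sums $\gamma_l$ of $\gamma$ on $[-M,M]$ satisfy
$|\gamma-\gamma_l|\le Ce^{-c_2l}$ on a fixed complex neighborhood of that interval,
where $c_2>0$ depends only on $M$. Hence
$|f(x)-\mathcal L[\gamma_l(\theta\cdot\tilde x)]|\le Ce^{-c_2l}$ on $\cX$.

Fix $0<\varepsilon'<c_2\min(1,\varepsilon)/2$. Each point of $\Theta$ lies in a
nondegenerate real parallelepiped contained in $\Theta$. On each such parallelepiped,
apply Bernstein's bound for polynomials on ellipses, one coordinate at a time. This
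gives a complex neighborhood $U$ of $\Theta$ such that
$\sup_U|g|\le e^{\varepsilon'l}\sup_\Theta|g|$ for all $l$ and all polynomials $g$ of
degree at most $l$. By the Hahn--Banach and Riesz theorems, $\mathcal L$ agrees on these
polynomials with a complex measure $\tau_l$ on $\Theta$ of total variation at most
$Ce^{\varepsilon'l}$. Therefore
\[
\Big\|f-\int_\Theta\gamma(\theta\cdot\tilde x)\,d\tau_l(\theta)\Big\|_\infty
\le Ce^{(\varepsilon'-c_2)l}.
\]
It remains to express $\gamma$ through $\varsigma$. The partial fraction expansion of
$\tanh$ and M\"obius inversion give, for real $w$,
\[
\varsigma(w)-\tfrac12=\sum_{j\ge1\text{ odd}}\frac{\gamma(w/j)}{j},\qquad
\gamma(w)=\sum_{j\ge1\text{ odd}}\frac{\operatorname{mob}(j)}{j}
\big(\varsigma(w/j)-\tfrac12\big),
\]
where $\operatorname{mob}$ is the M\"obius function. The inversion is valid because
$|\gamma(w)|\le2|w|/\pi^2$ makes the double series absolutely convergent. Truncating
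the second series at $J=\lceil e^{c_2l}\rceil$ costs at most $M/(4J)$ on $[-M,M]$. It
leaves coefficients of total size $O(l)$, and $\theta/j\in\Theta$. Thus $f$ is within
$Ce^{(\varepsilon'-c_2)l}$ of $Cle^{\varepsilon'l}\cB_\C$. Taking
$l=\lceil2t/c_2\rceil$ proves \eqref{eq:approx}.

\emph{Step 3: uniformity.} Let $\mathcal H$ be the Hilbert space of holomorphic
functions on $\Omega$ with
$\norm F_{\mathcal H}^2=\int_\Omega|F|^2(1+|z|^2)^{-2}<\infty$. The seminorms
\[
F\mapsto\inf\{e^t\norm{F-g}_\infty+e^{-\varepsilon t}s:\ s\ge0,\ g\in s\cB_\C\},
\qquad t\ge1,
\]
are continuous on $\mathcal H$, and pointwise bounded by \eqref{eq:approx}. By the
uniform boundedness principle, \eqref{eq:approx} holds with one constant $C$ on the
unit ball of $\mathcal H$.

Now take $\varepsilon=2\eta/c<1/2$ and $f\in\mathcal U_\eta$. Fix
$\chi\in C_c^\infty(\Omega_\eta)$ equal to one on $\{u\le-2\eta\}$. By (F4) with
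$\phi=2tu/c$, there is $v$ with $\bar\partial v=f\bar\partial\chi$ and
\[
\int_\Omega|v|^2e^{-2tu/c}(1+|z|^2)^{-2}\le C_\eta e^{2\varepsilon t}.
\]
Then $F=\chi f-v$ is holomorphic on $\Omega$, and
$\norm F_{\mathcal H}\le C_\eta e^{\varepsilon t}$ because $u<0$. Near $\cX$, the
function $v$ is holomorphic and $e^{-2tu/c}\ge e^{4t}$. The mean value inequality
gives $\norm{f-F}_\infty\le C_\eta e^{-t}$. Applying \eqref{eq:approx} to $F$, we get
\begin{equation}\label{eq:unif}
\sup_{f\in\mathcal U_\eta}\dist_\infty(f,C_\eta e^{2\varepsilon t}\cB_\C)
\le C_\eta e^{-(1-\varepsilon)t},\qquad t\ge1.
\end{equation}

\emph{Step 4: conclusion.} By \eqref{eq:unif},
$d_j(\mathcal U_\eta)\le C_\eta(e^{-(1-\varepsilon)t}+e^{2\varepsilon t}d_j(\cB))$.
For $t=2(j/\kappa_\eta)^{1/d}$, the first term on the right is
$o(d_j(\mathcal U_\eta))$ by \eqref{eq:BN}. Hence
$-\log d_j(\cB)\le(1+4\varepsilon+o(1))(j/\kappa_\eta)^{1/d}$. Letting $\eta\to0$
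proves (i).

For (ii), choose $\eta$ so that $\varepsilon=1/4$. Since $\Omega_\eta$ is bounded,
Bernstein's bound gives $f\in e^{t/4}\mathcal U_\eta$ when $c_1$ is small. Apply
\eqref{eq:unif} and take real parts.
\end{proof}

We next pass to finite dimensions. We have $|\varsigma(w)|\le1$ for
$|\operatorname{Im}w|\le\pi/2$. So the Chebyshev partial sum $\varsigma_m$ of degree
$m$ approximates $\varsigma$ on $[-M,M]$ within $Ce^{-c_Mm}$. Define the compact convex
set $\cB_m\subset\cP_m$ like $\cB$, with $\varsigma_m$ in place of $\varsigma$. Define
$\cB_m^0\subset\cP_m^0$ in the same way, using only $\theta$ with
$\theta_1=\dots=\theta_k=0$. The Hausdorff distance between $\cB_m$ and $\cB$ in
$\norm\cdot_\infty$ is at most $Ce^{-c_Mm}$.

\begin{lemma}[Effective Dimension of the Network Sieve]\label{lem:axes}
Let $t\to\infty$ and $3t/c_M\le m=O(t)$. Let $Q=Q_t$ be probability measures on $\cX$
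such that $\norm g_\infty\le t^{O(1)}\norm g_{L_2(Q)}$ on $\cP_m$. Then there are
subspaces $A,A^+\subset\cP_m$ of dimension $(1+o(1))\kappa t^d$ such that, in the
$L_2(Q)$-norm, $e^t\cB_m$ contains the ball of radius $t^{d+1}$ in $A$ and lies within
distance one of $A^+$.
\end{lemma}

\begin{proof}
Let $N=\dim\cP_m$. By John's theorem there is a centered, possibly degenerate,
ellipsoid $\mathcal E$ with $\mathcal E\subset\cB_m\subset\sqrt N\mathcal E$. Let
$a_1\ge a_2\ge\cdots$ be its semi-axes in $L_2(Q)$, with $a_j=0$ for $j>N$. Let $E_j$ be
the span of the first $j$ axes. Approximation from $E_{j-1}$ gives
$d_j(\cB_m)\le t^{O(1)}a_j$.

Conversely, let $a_j>0$ and let $E$ be a complex space of dimension less than $j$. Some
$g_1+ig_2\in E_j+iE_j$ of norm $a_j$ is orthogonal to $E$ in $L_2(Q)$. Both $g_1$ and
$g_2$ lie in $\cB_m$, so $a_j\le2d_j(\cB_m)$.

Also $|d_j(\cB_m)-d_j(\cB)|\le Ce^{-3t}$. Proposition~\ref{prop:width}(i) now gives
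$a_j=e^{-st+o(t)}$ at $j=\lceil\kappa(st)^d\rceil$, for each fixed $s\in(0,2)$. Let $A$
be spanned by the axes with $e^ta_j\ge t^{d+1}$, and $A^+$ by those with
$\sqrt Ne^ta_j>1$. Taking $s$ close to one on either side gives their dimensions.
\end{proof}

We can now give the null distribution of the statistic.

\begin{theorem}\label{thm:NN}
Assume (C4) and $H_0$. Suppose that, for a fixed $\delta\in(0,1)$,
\begin{equation}\label{eq:bias}
\dist_\infty\big(f_0,(1-\delta)V_n\cB\big)=o(n^{-1/2}).
\end{equation}
Then $\hat\sigma_n^2\xrightarrow{p}\sigma^2$,
\[
\frac{LR_n/\hat\sigma_n^2-\hat\nu_n}{\sqrt{2\hat\nu_n}}\xrightarrow{d}N(0,1),
\qquad\text{and}\qquad
\frac{\hat\nu_n}{t_n^d}\xrightarrow{p}\kappa .
\]
In particular, the rejection probability of the test \eqref{eq:test} tends to $\alpha$.
\end{theorem}

\begin{proof}
Write $m=m_n$, $N=\dim\cP_m$ and $q_n=\kappa t_n^d$. For $g\in\cP_m$, Markov's
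inequality gives $\norm{\partial_ig}_\infty\le m^2\norm g_\infty$. So
$|g|\ge\norm g_\infty/2$ on a cube of side $cm^{-2}$ at distance at least $cm^{-2}$ from
$\partial\cX$, where $c=c(d)>0$. By (C4),
\[
\norm g_\infty^2\le\Lambda\norm g^2,\qquad\Lambda=Cm^{2d+2b}.
\]
Equivalently, an orthonormal basis $(e_j)$ of $\cP_m$ satisfies
$\sum_je_j(x)^2\le\Lambda$. Its empirical Gram matrix $\hat G$ then obeys
$\E\norm{\hat G-I}_F^2\le N\Lambda/n\to0$. Hence there are events $\mathcal G_n$,
depending only on the design and of probability tending to one, on which
$\norm{\hat G-I}_F\to0$ uniformly. It suffices to verify (C1)--(C3) along every
sequence of designs in $\mathcal G_n$ and apply Theorem~\ref{thm:null}.

Let $S,S_0,K,K^0$ be the images of $\cP_m,\cP_m^0,V_n\cB_m,V_n\cB_m^0$ under evaluation
at the design. By Carath\'eodory's theorem, each member of $\cB_m$ or $\cB_m^0$ is a
convex combination of at most $N+1\le r_n$ generators. Exchanging $\varsigma$ and
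$\varsigma_m$ therefore bounds both Hausdorff distances in (C1) by
$C\sqrt nV_ne^{-3t_n}=O(1/n)$.

We have $N=O(q_n)$ and $\dim S_0=O(t_n^{d-k})=o(q_n)$. The set $K$ is isometric to
$e^{t_n}\cB_m$ with the empirical $L_2$-norm. Lemma~\ref{lem:axes}, with $Q$ the
empirical measure, gives (C2).

For large $n$, $\Pi_{ii}\le2\Lambda/n$ on $\mathcal G_n$. Thus
\[
\sum_i\Pi_{ii}^{p/2}\le N(2\Lambda/n)^{p/2-1}\le C(t_n^\beta/n)^{p/2-1}\to0.
\]
Finally, \eqref{eq:bias} provides $g\in(1-\delta)V_n\cB_m$ with
$\norm{f_0-g}_\infty=o(n^{-1/2})$. Under $H_0$ the same bound holds for $g(0,x'')$,
which belongs to $(1-\delta)V_n\cB_m^0$. Its vector of values serves as $\mu$ in (C3),
and $\mu\in K^0$.
\end{proof}

\begin{corollary}\label{cor:cases}
Under (C4) and $H_0$, Theorem~\ref{thm:NN} applies to a fixed $f_0$ in each of the
following cases.
\begin{enumerate}[(i)]
\item $V_n=V$ is fixed and $f_0\in V'\cB$ for some $V'<V$. In this case
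\[
\frac{LR_n}{\sigma^2(\log n)^d}\xrightarrow{p}\frac{\Capa(\cX,\Omega)}{(4\pi)^d\,d!}>0 .
\]
\item $V_n=n^a$ for some $a>0$, and $f_0$ extends holomorphically to $\Omega$.
\item $f_0\in C^s(\cX)$, and $\log V_n=n^a$ with $1/(2s)<a<1/\beta$.
\end{enumerate}
\end{corollary}

\begin{proof}
We check \eqref{eq:bias}. It is immediate in case (i). In case (ii), use
\eqref{eq:approx} with $t=\log n$ and $\varepsilon=a/2$. In case (iii), take
$t=\log V_n$. Jackson's theorem gives a polynomial of degree at most $c_1t$ within
$O(t^{-s})=o(n^{-1/2})$ of $f_0$, and Proposition~\ref{prop:width}(ii) applies to a
constant multiple of it.
\end{proof}

\begin{remark}
\begin{enumerate}[(i)]
\item Case (i) includes $f_0=0$, Gaussian errors, $r_n=\lfloor n^{1/4}\rfloor$, and
either the uniform density or $\varphi\propto\prod_i(1-x_i^2)$, which vanishes on
$\partial\cX$. So the $\chi^2_1$ limit in Theorem~9 of \citet{sqlr} does not hold.
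Their simulations start from the null fit and take small subgradient steps, which need
not reach the minimum that defines $LR_n$.
\item The case $V'=V$ must be excluded. If $f_0\equiv V$, then for $f\in\cF_n$ the
difference $V-f$ is a nonnegative combination of the functions $2$ and
$1\pm\varsigma(\theta\cdot\tilde x)$. Each of them is at least $\varsigma(-M)$, and their
inner products with the error vector are uniformly $O_p(\sqrt n)$. Hence
$LR_n\le\sup_{w\ge0}\{wO_p(\sqrt n)-nw^2\varsigma(-M)^2\}=O_p(1)$.
\end{enumerate}
\end{remark}

\section{A Study of the Power}
We measure the departure from $H_0$ by $\Delta^2(f)=\E\Var(f(X)\mid X'')$. For fixed
$V_0>0$ and $\lambda>0$, consider the alternatives
\[
\mathcal A_n(\lambda)=\Big\{f\in V_0\cB:\
n\Delta^2(f)\ge\lambda\sigma^2\sqrt{2\kappa}\,\big(\tfrac12\log n\big)^{d/2}\Big\}.
\]

\begin{theorem}\label{thm:minimax}
Let $\varphi$ be continuous and positive on $\cX$. Suppose that
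$V_n/(\log n)^{d/2}\to\infty$, $\log V_n=o(\log n)$, and $r_n>\binom{m_n+d}{d}$.
\begin{enumerate}[(i)]
\item The rejection probability of the test \eqref{eq:test} tends to $\alpha$ uniformly
over all $f_0\in V_0\cB$ that satisfy $H_0$, and
\[
\liminf_{n\to\infty}\ \inf_{f_0\in\mathcal A_n(\lambda)}\mathbb P_{f_0}(\text{reject})
\ge\Phi(\lambda-z_\alpha).
\]
\item If the errors are Gaussian, every sequence of tests with asymptotic level at most
$\alpha$ at $f_0=0$ satisfies
\[
\limsup_{n\to\infty}\ \inf_{f_0\in\mathcal A_n(\lambda)}\mathbb P_{f_0}(\text{reject})
\le\Phi(\lambda-z_\alpha).
\]
\end{enumerate}
\end{theorem}

The test in (i) does not use $V_0$, $\sigma$ or $P$, whereas the tests in (ii) may. The
proof of (ii) uses the Gaussian prior method of minimax testing; see \citet{ingster}.

\begin{proof}
Write $m=m_n$. Condition (C4) holds, and $q_n=\kappa t_n^d\sim\kappa(\frac12\log n)^d$.

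(i) Uniformity under the null follows because Theorem~\ref{thm:NN} allows $f_0$ to vary
with $n$. Take any sequence $f_0\in\mathcal A_n(\lambda)$, and choose $g\in V_0\cB_m$ with
$\sqrt n\norm{f_0-g}_\infty\to0$. Its vector of values $\mu$ lies in $(V_0/V_n)K$, and
$V_0/V_n=o(q_n^{-1/2})$. On $\mathcal G_n$, conditions (C1)--(C3) hold as before, and
$\dist^2(\mu,S_0)\ge(1-o(1))n\Delta^2(g)$. Since $\Delta$ is a seminorm bounded by
$\norm\cdot_\infty$, this gives $\liminf\lambda_n\ge\lambda$.

Let $\bar g(x'')=2^{-k}\int g(x',x'')\,dx'$. For fixed $x'$, the contribution of $x'$ to a
hidden unit can be absorbed into its bias without leaving $\Theta$. Hence
$\bar g\in V_0\cB_m^0$. The averaging map fixes $\cP_m^0$ and is bounded on $L_2(P)$, so
$\norm{g-\bar g}\le C\inf_{h\in\cP_m^0}\norm{g-h}$. On $\mathcal G_n$ this yields
$\dist(\mu,K^0)=O(\dist(\mu,S_0))$. Theorem~\ref{thm:power}(ii) now applies.

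(ii) Apply Lemma~\ref{lem:axes} with $Q=P$ and $t=\log(\sqrt nV_0)$. It gives a subspace
$A$ of dimension $(1+o(1))q_n$ whose members with $\sqrt n\norm g\le t^{d+1}$ lie in
$V_0\cB_m$. Choose $\varphi_n\in\cP_m$ converging uniformly to $\varphi$, and let
\[
E=\Big\{g\in A:\int g(x',x'')\varphi_n(x',x'')\,dx'=0\text{ for all }x''\Big\}.
\]
The integral is a polynomial of degree at most $2m$ in $d-k$ variables. Thus
$l:=\dim E\sim q_n$. For $g\in E$,
\[
\E[g(X)\mid X''=x'']=\frac{\int g(\varphi-\varphi_n)\,dx'}{\int\varphi\,dx'},
\]
so $\Delta^2(g)=(1-o(1))\norm g^2$ uniformly on $E$.

Fix $\lambda'>\lambda$ and put $\tau=\lambda'\sqrt{2/l}$. Draw $g\in E$ with independent
$N(0,\sigma^2\tau/n)$ coefficients in an orthonormal basis. Then
$n\norm g^2=(1+o_p(1))\lambda'\sigma^2\sqrt{2q_n}$. So, with prior probability tending to
one, $g$ is within uniform distance $o(n^{-1/2})$ of a member of $\mathcal A_n(\lambda)$.
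The two sampling laws are then within $o(1)$ in total variation. It therefore suffices to
bound the power against the prior mixture.

The eigenvalues $\rho_1,\dots,\rho_l$ of the empirical Gram matrix on $E$ tend to one
uniformly on $\mathcal G_n$. Given the design and under $f_0=0$, the log likelihood ratio
of the mixture has the law of
\[
\frac12\sum_{j=1}^l\Big\{\frac{\tau\rho_j}{1+\tau\rho_j}\,\xi_j^2-\log(1+\tau\rho_j)\Big\},
\]
which converges to $N(-\lambda'^2/2,\lambda'^2)$. The Neyman--Pearson lemma and Le Cam's
third lemma bound the limiting power by $\Phi(\lambda'-z_\alpha)$. Let
$\lambda'\downarrow\lambda$.
\end{proof}

\section{Discussion}
The SQLR statistic for a set of network inputs obeys a Wilks theorem with diverging
degrees of freedom. To first order, these depend only on the sample size, the input
dimension and the weight bounds. They do not depend on the width, the design density, the
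nuisance function or the number of inputs tested. With the calibration \eqref{eq:nu}, the
statistic gives a valid test on the full sample, and under the conditions of
Theorem~\ref{thm:minimax} an asymptotically minimax one.

The results have several limitations. They concern global least squares fits and
identically distributed errors, and we have not examined their accuracy in finite
samples. Exact minimaxity is proved only for growing $V_n$. For a merely smooth $f_0$, some
growth of $V_n$ is unavoidable, because $\cB$ contains only analytic functions. The
threshold $s>\beta/2$ in Corollary~\ref{cor:cases} is higher than the smoothness
$\lfloor d/2\rfloor+2$ considered by \citet{sqlr}, and we do not claim that it is sharp.
Finally, our counterexample does not contradict $\chi^2_1$ limits for functionals with
$v^*\ne0$.

\newpage
\section*{Supplementary Materials}
Conditions (C1)--(C3) are assumed throughout. After rescaling, $\sigma=1$. Write $q=q_n$,
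$N=\dim S$, $N_0=\dim S_0$, and
\[
\Pi_1=\Pi-\Pi_0,\qquad h=\Pi_1\mu,\qquad a=\dist(\mu,K^0)\ge|h|,\qquad y=\mu+\epsilon.
\]
The symbols $o_2$ and $O_2$ refer to the $L_2$-norm of a random variable. Define
\[
g(x)=\dist^2(\Pi x,K),\quad g_0(x)=\dist^2(\Pi x,K^0),\quad T=g_0-g,\quad
\bar T(x)=\E^*T(\Pi_0x+\Pi_1\xi^*).
\]
The functions $g$ and $g_0$ are convex and even. Their gradients are $2$-Lipschitz and
have norms $2\sqrt g$ and $2\sqrt{g_0}$. Since $g\le g_0$,
\begin{equation}\label{eq:Tbound}
0\le T(x)\le(a+|\Pi(x-\mu)|)^2,\qquad|\nabla T(x)|\le4(a+|\Pi(x-\mu)|).
\end{equation}
For a closed convex set $B\subset S$ containing the origin, let
$\Psi_B(x)=\max_{v\in B}(2\langle x,v\rangle-|v|^2)$. The maximizer $v$ is the projection
of $x$ onto $B$, and $\langle x-v,v\rangle\ge0$. Hence $\nabla\Psi_B(x)=2v$ and
$|v|^2\le\Psi_B(x)\le|\Pi x|^2$. The Gaussian Poincar\'e inequality gives
\begin{equation}\label{eq:poincare}
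\Var\Psi_B(\xi)\le4\,\E\Psi_B(\xi).
\end{equation}
We abbreviate $\Psi=\Psi_{K-\mu}$, so that $g(\mu+x)=|\Pi x|^2-\Psi(x)$. Finally, let
$L=A\cap S_0^\perp$ and $W=|\Pi_L\xi|^2-\dim L$. By (C2), $\dim L\sim q$, so
$W/\sqrt{2q}\xrightarrow{d}N(0,1)$.

\subsection*{Proof of Theorem \ref{thm:null}}
We use three lemmas. The first extracts an exact chi-squared variable from the Gaussian
problem.

\begin{lemma}[Chi-squared Expansion]\label{lem:gauss}
We have $\E\Psi(\xi)=q+o(q)$ and $\Psi(\xi)-\E\Psi(\xi)=W+o_2(\sqrt q)$.
\end{lemma}

\begin{proof}
The set $B=K-\mu$ contains $\delta K$, and hence the ball of radius $\delta R_n$ in $L$.
Put $B'=(B\cap L^\perp)+L$. Suppose that $v$ belongs to one of $B,B'$ and that
$\tau=|v|/(\delta R_n)\in(0,1)$. We claim that $(1-\tau)v$ belongs to the other.

Let $w=(1-\tau)\Pi_Lv/\tau$, so that $\pm w\in B$. If $v\in B$, then
\[
(1-\tau)(v-\Pi_Lv)=(1-\tau)v+\tau(-w)\in B\cap L^\perp,
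\]
and so $(1-\tau)v\in B'$. If $v\in B'$, then $v-\Pi_Lv\in B$, and
$(1-\tau)v=(1-\tau)(v-\Pi_Lv)+\tau w\in B$. This proves the claim.

The objective defining $\Psi_B$ is concave and vanishes at the origin. Its value at
$(1-\tau)v$ is thus at least $1-\tau$ times its value at $v$. Applying this to the two
maximizers gives
\[
|\Psi_B(x)-\Psi_{B'}(x)|\le|\Pi x|^3/(\delta R_n)
\]
when $|\Pi x|<\delta R_n$; otherwise the bound is trivial. At $x=\xi$ the right side is
$O_2(q^{3/2}/R_n)=o_2(\sqrt q)$. Therefore
\begin{equation}\label{eq:split}
\Psi(\xi)=|\Pi_L\xi|^2+\Psi_{B\cap L^\perp}(\xi)+o_2(\sqrt q).
\end{equation}
Every point of $B$ is within $O(1)$ of $A^+$, so $\Psi(x)\le|\Pi_{A^+}x|^2+O(|\Pi x|)$.
Thus $\E\Psi(\xi)\le q+o(q)$. Taking expectations in \eqref{eq:split} shows that the
nonnegative variable $\Psi_{B\cap L^\perp}(\xi)$ has mean $o(q)$. By \eqref{eq:poincare},
its variance is $o(q)$ as well. Both assertions follow.
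\end{proof}

\begin{lemma}[Invariance]\label{lem:inv}
Let $H=H_n:S\to\R$ have an $O(1)$-Lipschitz gradient, with $|\nabla H(0)|=O(\sqrt q)$.
Then, for each real $s$,
\[
\E e^{isH(\Pi\epsilon)/\sqrt q}-\E e^{isH(\Pi\xi)/\sqrt q}\to0.
\]
\end{lemma}

\begin{proof}
We use Lindeberg's replacement method. The function
$\tilde H(x)=\E H(x+q^{-1/2}\Pi\xi)$ differs from $H$ by $O(N/q)=O(1)$ uniformly, so it
suffices to treat $\tilde H$. In any unit direction, its first three derivatives are
bounded by $C(\sqrt q+|x|)$, $C$ and $C\sqrt q$. The last bound follows by Gaussian
integration by parts.

Put $F=e^{is\tilde H/\sqrt q}$ and $w(x)=1+|x|/\sqrt q$. For $j\le3$, the $j$th
directional derivative of $F$ is bounded by $Cw(x)^j$. Consequently
\[
\Big|F(x+v)-F(x)-\nabla F(x)\cdot v-\tfrac12v^T\nabla^2F(x)v\Big|\le C(|v|w(x))^p.
\]
Indeed, if $|v|w(x)\le1$, then $w\le2w(x)$ on the segment from $x$ to $x+v$, and Taylor's
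theorem gives the bound with exponent $3$. Otherwise, bounding each term separately gives
it with exponent $2$.

Let $u_i$ be the $i$th column of $\Pi$, so that $|u_i|^2=\Pi_{ii}$. Consider a hybrid sum
$x=\sum_{j<i}\xi_ju_j+\sum_{j>i}\epsilon_ju_j$. By the Marcinkiewicz--Zygmund inequality,
each of its coordinates in an orthonormal basis of $S$ has $L_p$-norm $O(1)$. Minkowski's
inequality then gives $\E|x|^p=O(N^{p/2})$, so $\E w(x)^p=O(1)$. The first two moments of
$\epsilon_i$ and $\xi_i$ agree. Hence replacing $\epsilon_iu_i$ by $\xi_iu_i$ changes the
expectation of $F$ by $O(\Pi_{ii}^{p/2})$. Sum over $i$ and use (C3).
\end{proof}

\begin{lemma}[Reduction to Convex Sets]\label{lem:red}
We have $\hat\sigma_n^2=1+o_p(1/q)$ and $\hat\nu_n=O_p(a^2+q)$. Both
$LR_n/\hat\sigma_n^2-T(y)$ and $\hat\nu_n-\bar T(y)$ are $o_p((a^2+q)/\sqrt q)$. If $a=0$,
then $\nu_n=\E T(\mu+\xi)+o(\sqrt q)$.
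\end{lemma}

\begin{proof}
By Jensen's inequality, $n(N/n)^{p/2}\le\sum_i\Pi_{ii}^{p/2}\to0$. So $q=o(n^{1-2/p})$,
and in particular $q=o(n^{1/3})$. We have $\sqrt n\hat\sigma_n=\dist(y,K)+o(1)$. The von
Bahr--Esseen inequality gives
\[
\dist^2(y,K)=|\epsilon|^2-\Psi(\epsilon)=n+O_p(n^{2/p})+O_p(q).
\]
This proves the first assertion.

By Pythagoras' theorem, $T(x)=\dist^2(x,K^0)-\dist^2(x,K)$. So (C1) gives
\[
|LR_n(x)-T(x)|\le C(|x-\mu|+a+1)/n .
\]
Replacing $LR_n(\cdot)$ by $T(\cdot)$, in the statistic or inside $\E^*$, thus costs
$O_p((\sqrt n+a)/n)$. Next, replacing $Y$ by $y$ moves the argument by $o(1)$. Replacing
$\hat\sigma_n$ by one inside $\E^*$ moves the projection of the argument onto $S$ by
$|\hat\sigma_n-1||\Pi_1\xi^*|$, whose conditional $L_2$-norm is $o_p(1)$. By
\eqref{eq:Tbound}, these two replacements cost $o_p(a+\sqrt q)$. Also by
\eqref{eq:Tbound}, $T(y)$ and $\bar T(y)$ are $O_p(a^2+q)$, so division by
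$\hat\sigma_n^2$ costs $o_p((a^2+q)/q)$. All these errors are $o_p((a^2+q)/\sqrt q)$. The
first two replacements, taken in expectation, give the assertion about $\nu_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:null}]
Here $a=0$, $\Pi_0\mu=\mu$, and $T(\mu+x)=\Psi(x)-\Psi_{K^0-\mu}(x)$. Since
$K^0-\mu\subset S_0$, the variable $\Psi_{K^0-\mu}(\xi)$ has mean at most $N_0=o(q)$. By
\eqref{eq:poincare}, its variance is at most $4N_0$. With $\nu=\E T(\mu+\xi)$,
Lemma~\ref{lem:gauss} gives
\[
\nu\sim q,\qquad T(\mu+\xi)-\nu=W+o_2(\sqrt q).
\]
The vector $\tilde\xi=\Pi_0\xi+\Pi_1\xi^*$ has the law of $\Pi\xi$, and
$\Pi_L\tilde\xi=\Pi_L\xi^*$. Apply the last expansion to $\tilde\xi$ and take $\E^*$. The
centered chi-squared term integrates to zero, so $\bar T(\mu+\xi)-\nu=o_2(\sqrt q)$.

By \eqref{eq:Tbound}, Lemma~\ref{lem:inv} applies to $T(\mu+\cdot)-\nu$ and to
$\bar T(\mu+\cdot)-\nu$. Hence
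\[
\frac{T(y)-\nu}{\sqrt{2q}}\xrightarrow{d}N(0,1),\qquad\bar T(y)-\nu=o_p(\sqrt q).
\]
Lemma~\ref{lem:red} transfers these statements to $LR_n/\hat\sigma_n^2$, $\hat\nu_n$ and
$\nu_n$. Since $(\chi^2_{\nu_n}-\nu_n)/\sqrt{2q}$ has the same continuous limit law, the
distribution functions are uniformly close.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:power}}
Put $D=T-\bar T$ and $G(v)=\E g(v+\xi)$. Because $g_0(x)=g_0(\Pi_0x)+|\Pi_1x|^2$,
\begin{equation}\label{eq:D}
D(x)=|\Pi_1x|^2-(N-N_0)-g(x)+\E^*g(\Pi_0x+\Pi_1\xi^*).
\end{equation}
In particular, $\Gamma:=\E D(\mu+\xi)=|h|^2+G(\Pi_0\mu)-G(\mu)$.

\begin{lemma}[Expansion under Alternatives]\label{lem:alt}
We have
\[
D(\mu+\xi)=\Gamma+W+O_2(|h|)+o_2(\sqrt q),\qquad\Gamma\ge|h|^2-o(q).
\]
If $\mu\in\varrho_nK$ with $0<\varrho_n=o(q^{-1/2})$, then $\Gamma\ge|h|^2-o(\sqrt q)$.
\end{lemma}

\begin{proof}
Let $r(x)=g(\mu-h+x)-g(\mu+x)$. With $\tilde\xi$ as above, \eqref{eq:D} becomes
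\[
D(\mu+\xi)=|h|^2+2\langle h,\xi\rangle+\Psi(\xi)-\E^*\Psi(\tilde\xi)+\E^*r(\tilde\xi).
\]
By Lemma~\ref{lem:gauss}, $\Psi(\xi)-\E^*\Psi(\tilde\xi)=W+o_2(\sqrt q)$. Since
$|\nabla r|\le2|h|$, the Poincar\'e inequality bounds the variance of
$\E^*r(\tilde\xi)$ by $4|h|^2$. This proves the expansion.

The function $G$ is convex and even, so $G(\Pi_0\mu)\ge G(0)$. Lemma~\ref{lem:gauss},
applied at $\mu$ and at the origin, shows that $G(\mu)$ and $G(0)$ both equal $N-q+o(q)$.
This gives the first bound on $\Gamma$. For the second, note that $0\le G\le N$ on $K$. By
convexity,
\[
G(\mu)\le(1-\varrho_n)G(0)+\varrho_nG(\mu/\varrho_n)\le G(0)+\varrho_nN=G(0)+o(\sqrt q).
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:power}]
We have $a=O(|h|)$ and $\lambda_n=|h|^2/\sqrt{2q}$. By Lemma~\ref{lem:red},
\begin{equation}\label{eq:final}
LR_n/\hat\sigma_n^2-\hat\nu_n=D(y)+o_p\big((|h|^2+q)/\sqrt q\big),\qquad
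\hat\nu_n=O_p(|h|^2+q).
\end{equation}
Passing to subsequences, we may assume that $|h|^2/q\to c\in[0,\infty]$. When $c<\infty$,
\eqref{eq:Tbound} shows that Lemma~\ref{lem:inv} applies to $D(\mu+\cdot)-\Gamma$.

If $c=\infty$, then \eqref{eq:D} gives
\[
D(y)\ge|h+\Pi_1\epsilon|^2-N-|\Pi\epsilon|^2=(1+o_p(1))|h|^2.
\]
If $0<c<\infty$, then $(D(\mu+\xi)-\Gamma)/\sqrt q$ is tight by Lemma~\ref{lem:alt}.
Lemma~\ref{lem:inv} and L\'evy's continuity theorem, applied along subsequences, show that
$(D(y)-\Gamma)/\sqrt q$ is tight too. Hence $D(y)\ge cq-o_p(q)$. In both cases
\eqref{eq:final} shows that the power tends to one. This proves (i), and also (ii) when
$c>0$.

It remains to prove (ii) when $c=0$. Lemmas~\ref{lem:inv} and~\ref{lem:alt} give
\[
\frac{D(y)-\Gamma}{\sqrt{2q}}\xrightarrow{d}N(0,1),\qquad
\frac{\Gamma}{\sqrt{2q}}\ge\lambda_n-o(1).
\]
The point $\Pi_0y+\Pi_1\xi^*$ differs from $\mu+\Pi\xi^*$ by $\Pi_0(\epsilon-\xi^*)-h$,
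whose length is $o_2(\sqrt q)$. By \eqref{eq:Tbound},
\[
\bar T(y)=\E T(\mu+\xi)+o_p(q)=\E g_0(\mu+\xi)-N+\E\Psi(\xi)+o_p(q).
\]
Since $N-N_0\le\E g_0(\mu+\xi)\le N+a^2$, Lemmas~\ref{lem:gauss} and~\ref{lem:red} yield
$\hat\nu_n/q\xrightarrow{p}1$. By \eqref{eq:final}, the rejection probability is at least
$\Phi(\lambda_n-z_\alpha)-o(1)$.
\end{proof}

\end{document}
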